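# Exact Sample Thresholds for Unique Dictionary Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Dai, Cvetković and Zhu gave necessary conditions for the unique recovery of a square dictionary from a known sparsity pattern. They bounded the number of Bernoulli–Gaussian samples needed to meet these conditions and left sufficiency open. We determine, with high probability, the exact sample at which recovery becomes unique, for both square and overcomplete dictionaries. An overcomplete dictionary is determined at the first sample at which the number of equations reaches the number of unknowns. At the same sample the true factorisation becomes the unique sparsest one, so knowing the pattern does not save a single sample. In the proportional regime this transition is Gaussian and has bounded width. A square dictionary of size $m$ is determined from its pattern as soon as every coefficient row has $m-1$ zeros, which happens on the order of $\sqrt{m\ln m}$ samples after the counting bound.

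## I. Introduction

Dictionary learning seeks to write $n$ training samples $Y\in\mathbb R^{m\times n}$ as $Y=DX$, where $D\in\mathbb R^{m\times l}$ is a dictionary and $X\in\mathbb R^{l\times n}$ is sparse. Most algorithms alternate between estimating the sparsity pattern of $X$ and updating both factors for that pattern. A basic question, for the update stage and for the overall problem, is how many samples make the solution unique.

Early uniqueness theorems [2], [3] need a number of samples that grows combinatorially with the sparsity. Garfinkle and Hillar [4] showed that polynomially many distinct supports are enough. For square dictionaries, Spielman, Wang and Wright [5] proved uniqueness from $O(m\log m)$ random samples. Cohen and Gillis [6] showed that $O(m)$ well-spread samples suffice when a fixed proportion of the coefficients vanish. For overcomplete dictionaries, Sun and Huang [7] obtained identifiability from $O((l^2/m)\log(l^2/m))$ random samples. Sitharam, Tarifi and Wang [8] studied local uniqueness for a prescribed pattern through rigidity theory. For coefficient density $\theta$, non-rigorous replica calculations [9], [10] predict a threshold at $n\approx lm/(m-\theta l)$.

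The closest work is that of Yu *et al.* [1], on square dictionaries with a known pattern. They identified three necessary conditions for uniqueness. Their Proposition 3 gives sample sizes at which these conditions hold with probability at least $1-\epsilon$. As they point out, this bounds the probability of recovery neither from above nor from below, and they ask for sufficient bounds.

This paper shows that the necessary conditions locate the threshold with no error at all. The contributions are the following.

- For overcomplete dictionaries, with high probability, unique recovery begins at exactly the sample at which the counting condition first holds. This is true whether the pattern is known or not.
- For square dictionaries, with high probability, it begins at exactly the sample at which the second condition of [1] first holds. An unknown pattern costs exactly one more zero per row.
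- We derive the distribution of the required number of samples. In the overcomplete proportional regime it lies within $O(1)$ of the value predicted in [9], [10].

The overcomplete case is the main part of the work, and its proof draws on several earlier ideas. Certifying global uniqueness by normal vectors is the stress argument of rigidity theory [11], and its use for unknown patterns is in the spirit of [12]. Hitting-time theorems for rigidity in fixed dimension appear in [13]. Splitting a rank problem by specialisation is familiar from secant varieties [14]. Lemma 4 combines the counting of zero patterns [15] with the expert construction of online learning [16]. Property (P3) below is a variant of the minrank bound of [17]. What is new here is the decomposition into blocks that each keep a positive surplus of equations, and the dimension comparison showing that no block loses any rank.

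Section II describes the model. Section III states the results, and Section IV proves the overcomplete case. Section V concludes. The probability estimates and the square case are in the Appendix.

### A. Notation

Let $[n]=\{1,\dots,n\}$. The columns of $D$ and $W$ are $d_i$ and $w_j$, and $W_J$ consists of the columns indexed by $J$. The number of nonzero entries of $X$ is $\|X\|_0$. For a pattern $\Omega\subseteq[l]\times[n]$, the support of row $i$ is $\Omega_i$, its complement in $[n]$ is $\Omega_i^c$, and the support of column $j$ is $S_j$. The complex matrices supported within $\Omega$ form the space $\mathbb C^\Omega$.

A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. Annihilators refer to the standard bilinear pairing. A property is *generic* if it holds on a nonempty Zariski-open set. A generic property on $\mathbb C^N$ holds at almost every real point.

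## II. Dictionary Recovery: The Background

We use the model of [1], allowing $l\ge m\ge2$. The dictionary $D_0\in\mathbb R^{m\times l}$ has independent Gaussian entries. Independently, each entry of $X_0$ is zero with probability $1-\theta$ and standard Gaussian otherwise. The proofs use only that $D_0$ and the nonzero coefficients have a joint density given the pattern.

Samples arrive one at a time. After $n$ samples we observe $Y=D_0X_0$, and $\Omega$ denotes the support of $X_0\in\mathbb R^{l\times n}$.

**Definition 1 (Unique and Blind Recovery).** Consider real factorisations $Y=DX$ with $D\in\mathbb R^{m\times l}$.

- *Unique recovery* holds if every factorisation with $X$ supported within $\Omega$ equals $(D_0M,M^{-1}X_0)$ for an invertible diagonal $M$.
- *Blind recovery* holds if every factorisation with $\|X\|_0\le\|X_0\|_0$ equals $(D_0M,M^{-1}X_0)$ for a monomial $M$.

Let $\tau_{\rm u}$ and $\tau_{\rm b}$ be the least $n$ at which unique recovery and blind recovery hold, respectively.

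The first notion is the one used in [1]. For every $n\ge\tau_{\rm u}$ the data and the pattern determine the dictionary up to scaling, because a solution restricts to a solution for the first $\tau_{\rm u}$ samples.

Besides Hoeffding's inequality and the normal approximation to the binomial distribution, we use three standard facts.

- **(F1)** A generic matrix with a prescribed support has independent rows if and only if every set of $t$ rows has nonzero entries in at least $t$ columns [18]. The same holds with rows and columns exchanged.
- **(F2)** If all fibres of a morphism of complex varieties have dimension at most $f$, then the dimension of the source is at most $f$ plus that of the image. The image of a polynomial map on $\mathbb C^N$ has dimension equal to the maximal rank of its differential [19].
- **(F3)** Suppose a polynomial $q$ does not vanish identically on an irreducible variety $\mathcal Z\subseteq\mathbb C^N$. Then the components of $\mathcal Z\cap\{q=0\}$ have dimension $\dim\mathcal Z-1$, and their degrees sum to at most $\deg q\cdot\deg\mathcal Z$ [19, Ch. I, §7].

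## III. Exact Dictionary Recovery

### A. Necessary Conditions

After scaling is removed, $Y=DX$ is a system of $mn$ equations in $l(m-1)+|\Omega|$ unknowns. Define its *surplus* by
$$\kappa=mn-|\Omega|-l(m-1).$$
For $l=m$, the two conditions below are the first two conditions of [1, Proposition 2].

**Proposition 1.** *Almost surely, either form of recovery implies both of the following:*

1. $\kappa\ge0$;
2. $|\Omega_i^c|\ge l-1$ *for all* $i\in[l]$.

*Proof.* Almost surely the map $(D,X)\mapsto DX$, with $X$ supported within $\Omega$, has constant rank near $(D_0,X_0)$. This rank is at most $mn$. The nearby solutions therefore form a manifold of dimension at least $ml+|\Omega|-mn=l-\kappa$. The pairs $(D_0M,M^{-1}X_0)$ with $M$ monomial form a set of dimension at most $l$. Hence $\kappa\ge0$.

If $|\Omega_i^c|<l-1$, there is $a\ne0$ with $a_i=0$ and $a^T(X_0)_{\Omega_i^c}=0$. For every real $t$, the pair
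$$\big(D_0(I-te_ia^T),\ (I+te_ia^T)X_0\big)$$
is a factorisation of $Y$ supported within $\Omega$. If $a_{i'}\neq0$, column $i'$ of this dictionary takes infinitely many directions as $t$ varies. Both forms of recovery fail. ∎

### B. The Number of Samples

Let $\tau_1$ and $\tau_2$ be the least $n$ at which conditions 1 and 2 hold, respectively. Let $\tau_2^+$ be the least $n$ at which $|\Omega_i^c|\ge l$ for all $i$. The following is the main result.

**Proposition 2 (Exact Number of Samples).** *There is an absolute constant $K$ with the following property. Let $0<\eta\le1/2$ and $m\ge\eta^{-K}$, and suppose that*
$$\theta\ge\eta,\qquad \theta l\le(1-\eta)m .$$

*(a) If $l\ge(1+\eta)m$, then*
$$\Pr(\tau_{\rm u}=\tau_{\rm b}=\tau_1)\ge1-m^{-1/4}.$$

*(b) If $l=m$, then*
$$\Pr(\tau_{\rm u}=\tau_2\ \text{and}\ \tau_{\rm b}=\tau_2^+)\ge1-\exp(-\eta^Km).$$

*Proof.* See Section IV for (a) and Appendix B for (b). ∎

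**Remark 1.** Three points deserve mention.

- Part (b) supplies the sufficient bound asked for in [1]. If $n$ is at least the number $n_2$ of [1, Proposition 3], then unique recovery itself has probability at least $1-\epsilon-\exp(-\eta^Km)$.
- The mean sparsity $\theta l$ may be any fixed fraction of $m$ below one. A sample that uses $m$ or more dictionary items places no constraint on a generic dictionary.
- One may take $\eta=m^{-1/K}$, so $\theta$ may tend to zero and $l/m$ to infinity at a small polynomial rate. The constant $K$ is large and has not been optimised.

**Corollary 1 (Asymptotic Laws).** *Fix $\eta$, let $m\to\infty$, and let $\tau$ be either $\tau_{\rm u}$ or $\tau_{\rm b}$.*

*(a) In the overcomplete case, put*
$$n^*=\frac{l(m-1)}{m-\theta l},\qquad \sigma=\frac{\sqrt{\theta(1-\theta)\,l\,n^*}}{m-\theta l}=\Theta(1).$$
*Then $\Pr(\tau\le n)=\Phi\big((n-n^*)/\sigma\big)+o(1)$ uniformly over integers $n$, where $\Phi$ is the standard normal distribution function.*

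*(b) In the square case, in probability,*
$$\tau=\frac{m+(1+o(1))\sqrt{2\theta m\ln m}}{1-\theta}.$$

*Proof.* (a) Section IV-D shows that, with probability $1-o(1)$, we have $|\tau_1-n^*|\le m^{1/20}$ and $\kappa$ increases with $n$ up to the end of this window. Within the window, therefore, $\Pr(\tau\le n)=\Pr(\kappa\ge0)+o(1)$. The variable $|\Omega|$ is binomial, and $\kappa$ has mean $(m-\theta l)(n-n^*)$ and variance $(1+o(1))\theta(1-\theta)ln^*$. The central limit theorem gives the formula. Outside the window both sides are $o(1)$ or both are $1-o(1)$.

(b) Fix $x>0$ and let $(1-\theta)n=m+x\sqrt{2\theta m\ln m}+O(1)$. By the binomial moderate deviation estimate, a given row has fewer than $m$ zeros with probability $m^{-x^2+o(1)}$. The same holds with $m-1$ in place of $m$. The $m$ rows are independent, so the transition occurs at $x=1$. ∎

For example, if $l=2m$ and $\theta=0.1$, then $n^*=2.5(m-1)$ and $\sigma$ tends to about $0.84$. The transition spans only a few samples, however large $m$ is.

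**Convention.** From now on $C$ and $c$ denote quantities of the form $\eta^{-k}$ and $\eta^{k}$, where $k$ is an absolute constant that may change between occurrences. Since $\eta\le1/2$, they absorb numerical constants. We choose $K$ last, so that the finitely many inequalities of the form $Cm^a\ln m<m^b$ with $a<b$ used below all hold. The hypotheses imply $\theta\le1-\eta$ and $l\le m/\eta$.

## IV. Recovery of Overcomplete Dictionaries

Assume the hypotheses of Proposition 2(a). Until Section IV-D, fix $n$ with $l\le n\le2l/\eta$. We compute the rank of the differential of $(D,X)\mapsto DX$ at a block diagonal dictionary, transfer the result to a generic dictionary, and deduce global uniqueness.

### A. Regular Patterns

Put
$$B=\lceil m^{0.1}\rceil,\qquad h=\theta(1-\eta/4)n,\qquad A(J)=\{i\in[l]:J\subseteq\Omega_i\}.$$
Call a set $J\subseteq[n]$ *large* if $|J|\ge h$. For $R\subseteq[l]$ and an integer $\mu$, call $(R,\mu)$ *admissible* if
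$$m^{0.9}/3\le\mu\le|R|\le2m^{0.9}/\eta \tag{1}$$
and
$$\theta(1+\eta/2)\mu\le|S_j\cap R|\le(1-\eta/2)\mu\quad\text{for all }j\in[n]. \tag{2}$$

Identify $\mathbb C^\mu$ with the polynomials of degree less than $\mu$, and regard the integers in $R$ as points of $\mathbb C$. Let $\mathcal E_J(R,\mu)$ be the space of matrices $(w_j)_{j\in J}$ in which each polynomial $w_j\in\mathbb C^\mu$ vanishes on $S_j\cap R$. For an admissible pair,
$$\dim\mathcal E_J(R,\mu)=\sum_{j\in J}\big(\mu-|S_j\cap R|\big).$$

**Definition 2.** The pattern $\Omega$ is *regular* if it has the following five properties.

- **(P1)** For all $i\ne i'$, we have $h\le|\Omega_i|\le(1-\eta/2)n$ and $|\Omega_i\cap\Omega_{i'}|<h$.
- **(P2)** If $\kappa\ge m^{2/3}$, there are a partition $[l]=R_1\cup\dots\cup R_B$ and integers $\mu_1+\dots+\mu_B=m$ such that, for every $b$,
$$\kappa_b:=\mu_b(n-l)-\sum_{i\in R_b}(|\Omega_i|-1)\ge1 .$$
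Each $(R_b,\mu_b)$ is admissible. So are $(R_b\setminus\{i\},\mu_b)$ and $(R_b\setminus\{i\},\mu_b-1)$ for $i\in R_b$.
- **(P3)** Every complex $l\times n$ matrix of rank at most $2m^{0.9}/\eta$ that vanishes on $\Omega$ has at most $Cm^{1.9}\ln m$ nonzero entries.
- **(P4)** Let $(R,\mu)$ be admissible, $i\notin R$, $J\in\{\Omega_i,\Omega_i^c\}$ and $0\le\rho\le\mu$. The matrices of rank at most $\rho$ in $\mathcal E_J(R,\mu)$ form a set of dimension at most $(\rho/\mu)\dim\mathcal E_J(R,\mu)$.
- **(P5)** If $(R,\mu)$ is admissible and $J$ is large, a generic member of $\mathcal E_J(R,\mu)$ has rank at least $\mu-|A(J)\cap R|$.

Note that $\sum_b\kappa_b=\kappa$. Also, (P1) gives $|\Omega_i|,|\Omega_i^c|\ge\eta n/2$, and $|A(J)|\le1$ for large $J$.

**Lemma 1.** *The pattern is regular with probability at least $1-1/m$.*

*Proof.* See Appendix A. ∎

In Sections IV-B and IV-C, $\Omega$ is a fixed regular pattern with $\kappa\ge m^{2/3}$. Summing (2) over the blocks gives
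$$\theta m\le|S_j|<m\quad\text{for all }j. \tag{3}$$

### B. A Single Block

For $X\in\mathbb C^\Omega$, define
$$\mathcal N_b(X)=\{W\in\mathcal E_{[n]}(R_b,\mu_b):WX^T=0\}.$$

**Lemma 2.** *For generic $X$, the space $\mathcal N_b(X)$ has dimension $\kappa_b$. It contains a matrix $W$ such that $\operatorname{rank}W_J\ge\mu_b-|A(J)\cap R_b|$ for every large $J$.*

*Proof.* Write $R=R_b$, $\mu=\mu_b$, $\mathcal E=\mathcal E_{[n]}(R,\mu)$ and $E=\dim\mathcal E$. Put $\nu_i=\mu-1$ for $i\in R$ and $\nu_i=\mu$ otherwise. Then
$$E-\sum_{i=1}^l\nu_i=\kappa_b .$$
For $W\in\mathcal E$ and $i\in R$, every column of $W_{\Omega_i}$ vanishes at $i$. Hence, for every $i\in[l]$, column $i$ of $WX^T$ lies in a fixed space of dimension $\nu_i$. The minimum $s$ of $\dim\mathcal N_b(X)$ therefore satisfies $s\ge\kappa_b\ge1$.

Let $\mathcal X$ be the set of $X$ that attain this minimum and in which any set of at most $\theta m$ columns is independent. By (3) and (F1), it is a nonempty open set. The vector bundle
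$$\mathcal I=\{(X,W):X\in\mathcal X,\ W\in\mathcal N_b(X)\}$$
is irreducible of dimension $|\Omega|+s$. On a dense open subset $\mathcal I^\circ$, the ranks
$$\rho=\operatorname{rank}W,\qquad r_i=\operatorname{rank}W_{\Omega_i}$$
are constant. Let $\mathcal W\subseteq\mathcal E$ be the closure of the projection of $\mathcal I^\circ$. We bound $\dim\mathcal W$ from both sides.

*Most of the ranks $r_i$ equal $\rho$.* Take $(X,W)\in\mathcal I^\circ$. For each $i$ with $r_i<\rho$, choose $a_i$ such that $a_i^TW$ is nonzero but vanishes on $\Omega_i$. Since $WX^T=0$, this row vector is a linear dependence among the columns of $X$. It therefore has more than $\theta m$ nonzero entries. Set $a_i=0$ for the other $i$.

The matrix with rows $a_i^TW$ has rank at most $\mu$ and vanishes on $\Omega$. By (P3) and (1), the set $I=R\cup\{i:r_i<\rho\}$ satisfies
$$|I|\le Cm^{0.9}\ln m<l. \tag{4}$$
Put $\alpha=\rho/\mu\le1$ and $\beta=\min_i r_i/\nu_i$, and let $i_0$ attain this minimum. For $i\notin I$ we have $r_i/\nu_i=\alpha$. In particular, $\beta\le\alpha$.

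*Lower bound.* For fixed $W$, the equation $WX^T=0$ says that the free entries in row $i$ of $X$ form a vector in $\ker W_{\Omega_i}$. The fibres of $\mathcal I^\circ\to\mathcal W$ thus have dimension at most $|\Omega|-\sum_i r_i$. By (F2),
$$\dim\mathcal W\ \ge\ s+\sum_ir_i\ \ge\ s+\alpha(E-\kappa_b)-(\alpha-\beta)\mu|I|. \tag{5}$$

*Upper bound.* Let $J=\Omega_{i_0}$, $R'=R\setminus\{i_0\}$ and $E_0=\dim\mathcal E_J(R,\mu)$. For $W\in\mathcal W$, the submatrix $W_{J^c}$ lies in $\mathcal E_{J^c}(R',\mu)$ and has rank at most $\rho$. By (P4), it ranges over a set of dimension at most $\alpha(E-E_0)$.

There is a rank-preserving linear isomorphism from $\mathcal E_J(R,\mu)$ to $\mathcal E_J(R',\nu_{i_0})$. If $i_0\in R$, it divides each polynomial $w_j(x)$ by $x-i_0$. Otherwise it is the identity. By (P4) again, $W_J$ ranges over a set of dimension at most $\beta E_0$. Hence
$$\dim\mathcal W\le\alpha E-(\alpha-\beta)E_0. \tag{6}$$

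*Comparison.* Inequalities (5) and (6) give
$$(s-\alpha\kappa_b)+(\alpha-\beta)(E_0-\mu|I|)\le0 .$$
By (2), (P1) and (4), we have $E_0\ge\eta^2n\mu/4>\mu|I|$. Both summands are therefore nonnegative, so both vanish. Since $s\ge\kappa_b\ge1$, this forces
$$s=\kappa_b,\qquad \alpha=\beta=1 .$$

Now (5) gives $\dim\mathcal W\ge E$, so $\mathcal W=\mathcal E$. By (P5), the required rank inequalities hold on a dense open subset of $\mathcal E$. Its preimage in $\mathcal I$ is nonempty and open, and so is the projection of that preimage to $\mathcal X$. ∎

### C. The Whole Dictionary

For any pattern $\Omega'\subseteq[l]\times[n]$, let $\mathcal V_{\Omega'}$ be the Zariski closure of
$$\{DX:D\in\mathbb C^{m\times l},\ X\in\mathbb C^{\Omega'}\}.$$
It is irreducible. A generic $D$ can be rescaled so that its first row consists of ones, so
$$\dim\mathcal V_{\Omega'}\le l(m-1)+|\Omega'|. \tag{7}$$

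On $\mathbb C^{m\times l}\times\mathbb C^\Omega$, the differential of the product map at $(D,X)$ is $(\Delta,\Xi)\mapsto\Delta X+D\Xi$. The annihilator of its image is
$$\mathcal N(D,X)=\{W\in\mathbb C^{m\times n}:WX^T=0,\ \ d_i^Tw_j=0\text{ for all }(i,j)\in\Omega\}.$$
By (7) and (F2), $\dim\mathcal N(D,X)\ge\kappa$ at every point.

**Lemma 3.** *For generic $(D,X)$ we have $\dim\mathcal N(D,X)=\kappa$, and for every large $J$,*
$$\{a\in\mathbb C^m:a^TW_J=0\text{ for all }W\in\mathcal N(D,X)\}=\operatorname{span}\{d_i:i\in A(J)\}. \tag{8}$$

*Proof.* Write $\mathbb C^m=\bigoplus_b\mathbb C^{\mu_b}$. For $i\in R_b$, let column $i$ of $D^*$ be $(1,i,\dots,i^{\mu_b-1})^T$ in summand $b$ and zero in the others. Then
$$\mathcal N(D^*,X)=\bigoplus_b\mathcal N_b(X).$$
Take $X$ generic. By Lemma 2, this space has the least possible dimension $\sum_b\kappa_b=\kappa$. For each large $J$, the vectors $w_j$ with $j\in J$ and $W\in\mathcal N(D^*,X)$ span a space of dimension at least
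$$\sum_b\big(\mu_b-|A(J)\cap R_b|\big)=m-|A(J)|.$$

Because the dimension of $\mathcal N$ is minimal at $(D^*,X)$, this space has a basis of regular functions on a Zariski neighbourhood of that point. The lower bounds on the spans amount to the nonvanishing of minors, so they persist at generic $(D,X)$.

The left side of (8) thus has dimension at most $|A(J)|\le1$. It contains the right side by the definition of $\mathcal N$, and generic $d_i$ are nonzero. The two sides are equal. ∎

**Proposition 3.** *Given a regular pattern $\Omega$ with $\kappa\ge m^{2/3}$, both unique recovery and blind recovery hold almost surely.*

*Proof.* By Lemma 3 and (F2),
$$\dim\mathcal V_\Omega=mn-\kappa=l(m-1)+|\Omega|.$$
Almost surely, $(D_0,X_0)$ satisfies Lemma 3, any $m$ columns of $D_0$ are independent, and $Y$ avoids the following sets:

1. the singular locus of $\mathcal V_\Omega$;
2. every $\mathcal V_{\Omega'}$ that does not contain $\mathcal V_\Omega$;
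3. the closure of the set of products with $l-1$ dictionary items and at most $|\Omega|$ nonzero coefficients.

Indeed, each of these finitely many sets meets $\mathcal V_\Omega$ in a proper closed subset. For the third, this follows from (7) with $l-1$ in place of $l$.

Since $Y$ is a smooth point, the tangent space of $\mathcal V_\Omega$ at $Y$ has dimension $mn-\kappa$. It contains the image of the differential at $(D_0,X_0)$, which has the same dimension. Hence it is annihilated by $\mathcal N(D_0,X_0)$.

Let $Y=DX$, where the support $\Omega'$ of $X$ satisfies $|\Omega'|\le|\Omega|$. By item 2, $\mathcal V_\Omega\subseteq\mathcal V_{\Omega'}$. Irreducibility and (7) then give
$$\mathcal V_{\Omega'}=\mathcal V_\Omega,\qquad|\Omega'|=|\Omega|. \tag{9}$$
By item 3, the columns of $D$ are nonzero and pairwise non-parallel. Otherwise one of them could be deleted or merged with another without increasing $\|X\|_0$.

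For $(i,j)\in\Omega'$, the line $Y+t\,d_ie_j^T$ lies in $\mathcal V_{\Omega'}=\mathcal V_\Omega$. Its direction is tangent at $Y$, so
$$d_i^Tw_j=0\quad\text{for all }W\in\mathcal N(D_0,X_0).$$
If $\Omega_i'$ is large, (8) therefore gives an index $\pi(i)$ such that $\Omega_i'\subseteq\Omega_{\pi(i)}$ and $d_i$ is parallel to column $\pi(i)$ of $D_0$. The map $\pi$ is injective, because the $d_i$ are pairwise non-parallel. Extend it to a permutation of $[l]$.

If $\Omega_i'$ is not large, then $|\Omega_i'|<h\le|\Omega_{\pi(i)}|$. Summing over $i$ and using (9), we find that every $\Omega_i'$ is large and equals $\Omega_{\pi(i)}$.

After permutation and scaling, therefore, $D=D_0$ and $\Omega'=\Omega$. By (3), the dictionary items used by each sample are independent, so $X=X_0$. This proves blind recovery.

If $X$ was supported within $\Omega$ to begin with, then (9) gives $\Omega'=\Omega$, so $\Omega_i=\Omega_{\pi(i)}$ for all $i$. By (P1), $\pi$ is the identity. This proves unique recovery. ∎

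### D. Proof of Proposition 2(a)

We now let $n$ vary and write $\kappa(n)$ for the surplus. Proposition 1 gives $\tau_{\rm u},\tau_{\rm b}\ge\tau_1$ almost surely. It remains to show that Proposition 3 applies at $n=\tau_1$.

The window $|n-n^*|\le m^{1/20}$ lies in $[l,2l/\eta]$, and
$$\mathbb E\,\kappa(n)=(m-\theta l)(n-n^*),\qquad m-\theta l\ge\eta m .$$
By Hoeffding's inequality, the following hold outside an event of probability $\exp(-cm^{0.1})$:

- $|S_j|<m$ for all $j\le2l/\eta$, so $\kappa(n)$ increases over this range;
- $\kappa$ is negative at the first integer of the window and positive at the last.

In that case $\tau_1$ lies in the window.

For each $n$ in the window, $|\Omega|$ is binomial with variance at least $cm^2$. Each of its values has probability at most $C/m$, so
$$\Pr\big(0\le\kappa(n)<m^{2/3}\big)\le Cm^{-1/3}.$$
Combine this with Lemma 1 and take a union bound over the window. The pattern at time $\tau_1$ is regular and has $\kappa\ge m^{2/3}$, except with probability at most
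$$\exp(-cm^{0.1})+(2m^{1/20}+1)(m^{-1}+Cm^{-1/3})\le m^{-1/4}.$$
Since $\tau_1$ depends only on the supports, Proposition 3 applies and gives $\tau_{\rm u}=\tau_{\rm b}=\tau_1$. ∎

## V. Conclusion

Under the Bernoulli–Gaussian model, and in the parameter range of Proposition 2, elementary necessary conditions give the exact sample at which a dictionary becomes unique. The counting condition decides the overcomplete case, with or without knowledge of the pattern. The number of zeros per row decides the square case.

The results concern noiseless uniqueness and do not provide an efficient algorithm for overcomplete dictionaries at the threshold. They also leave open the very sparse regime and the crossover between the two cases. Comparing $\tau_1$ with $\tau_2$ suggests that the crossover occurs when $l-m$ is of order $\sqrt{m\ln m}$.

## Appendix

### A. Proof of Lemma 1

We need an exponential moment bound that is uniform over an algebraic family.

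**Lemma 4.** *Let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables. For $u\in\mathbb C^N$, let $\phi_t(u)\in[0,\Lambda]$ be a function of $u$ and $\xi_1,\dots,\xi_t$. Assume the following.*

*(i) For every $u$ and $t$, $\mathbb E[\phi_t(u)\mid\xi_1,\dots,\xi_{t-1}]\le1$.*

*(ii) For each value of $(\xi_1,\dots,\xi_t)$, the number $\phi_t(u)$ is determined by the ranks of at most two matrices whose minors are polynomials in $u$ of degree at most $d$.*

*Then*
$$\mathbb E\max_{u\in\mathbb C^N}\prod_{t=1}^T\phi_t(u)\le(1+2d\Lambda T)^N.$$

*Proof.* We show by induction on $T$ that, for every irreducible variety $\mathcal Z\subseteq\mathbb C^N$ of dimension $k$,
$$\mathbb E\max_{u\in\mathcal Z}\prod_{t=1}^T\phi_t(u)\le\deg\mathcal Z\cdot(1+2d\Lambda T)^{k}.$$
This is immediate for $T=0$, and follows from (i) for $k=0$.

For each value $x\in\{0,1\}$ of $\xi_1$, choose in each matrix of (ii) a largest minor that does not vanish identically on $\mathcal Z$, allowing the empty minor $1$. Let $q_x$ be their product. Then $\deg q_x\le2d$, and $\phi_1$ takes a constant value $\bar\phi(x)$ on $\mathcal Z\setminus\{q_x=0\}$. Applying (i) at a point of $\mathcal Z$ where $q_0q_1\ne0$ gives $\mathbb E\,\bar\phi(\xi_1)\le1$.

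With $\mathcal Z'$ running over the components of $\mathcal Z\cap\{q_{\xi_1}=0\}$, we have
$$\max_{\mathcal Z}\prod_{t\ge1}\phi_t\le\bar\phi(\xi_1)\max_{\mathcal Z}\prod_{t\ge2}\phi_t+\Lambda\sum_{\mathcal Z'}\max_{\mathcal Z'}\prod_{t\ge2}\phi_t .$$
Condition on $\xi_1$, and apply the induction hypothesis and (F3). With $a=1+2d\Lambda(T-1)$, the expectation is at most
$$\deg\mathcal Z\,(a^k+2d\Lambda a^{k-1})\le\deg\mathcal Z\,(a+2d\Lambda)^k .$$
This completes the induction. ∎

Let $\xi_{ij}$ be the indicator of $(i,j)\in\Omega$. In each of the four parts below, the exceptional event has probability at most $m^{-2}$. The number of pairs $(R,\mu)$ satisfying (1) is at most $\exp(Cm^{0.9}\ln m)$.

#### 1) Properties (P1) and (P2)

Fix a partition of $[l]$ into sets $R_1^0,\dots,R_B^0$ with sizes within one of $l/B$. Fix integers $\mu_b$ within one of $m/B$ whose sum is $m$. By Hoeffding's inequality, outside an event of probability $\exp(-cm^{0.1})$:

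- all the numbers $|\Omega_i|$, $|\Omega_i\cap\Omega_{i'}|$ and $|S_j\cap R_b^0|$ are within $m^{0.55}$ of their means;
- all the sums $\sum_{i\in R_b^0}|\Omega_i|$ are within $m^{1.1}$ of their means.

Since $\theta^2\le\theta(1-\eta)$, this gives (P1).

Call row $i$ *heavy* if $|\Omega_i|\ge\theta n+\sqrt{\theta(1-\theta)n}$, and *light* if $|\Omega_i|\le\theta n-\sqrt{\theta(1-\theta)n}$. By the Berry–Esseen theorem, each possibility has probability at least $1/10$. The rows are independent. By Hoeffding's inequality we may therefore also assume that every $R_b^0$ contains at least $2m^{0.8}$ rows of each kind.

For the initial partition, every $\kappa_b$ is within $2n+m^{1.1}$ of
$$\frac{m(n-l)-l(\theta n-1)}{B}.$$
Each $\kappa_b$ is thus within $3m^{1.1}$ of their average $\kappa/B$. The partial sums
$$\Delta_b=\sum_{b'\le b}(\kappa_{b'}-\kappa/B)$$
satisfy $|\Delta_b|\le6m^{1.2}$ and $\Delta_0=\Delta_B=0$.

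Treat $b=1,\dots,B-1$ in turn. Exchanging a heavy row and a light row between blocks $b$ and $b+1$ changes $\Delta_b$ and no other partial sum. The change can be given either sign, and its size lies between $c\sqrt m$ and $2m^{0.55}$. After at most $Cm^{0.7}\le m^{0.8}$ exchanges, we reach $|\Delta_b|\le2m^{0.55}$. Each block takes part in at most $2m^{0.8}$ exchanges, so enough rows are available.

For the final partition, if $\kappa\ge m^{2/3}$, then
$$\kappa_b=\kappa/B+\Delta_b-\Delta_{b-1}\ge m^{2/3}/B-4m^{0.55}\ge1 .$$
Moreover, $|S_j\cap R_b|$ is within $3m^{0.8}$ of $\theta l/B$. For each pair $(R,\mu)$ listed in (P2), the ratio $|S_j\cap R|/\mu$ is therefore within $Cm^{-0.1}$ of
$$\theta l/m\in[\theta(1+\eta),\,1-\eta].$$
This gives (2). The block sizes have not changed, so (1) holds as well.

#### 2) Property (P3)

Write a matrix of rank at most $2m^{0.9}/\eta$ as $Z=UV$, with $u=(U,V)\in\mathbb C^N$ and $N\le Cm^{1.9}$. Set
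$$\phi_{ij}(u)=\begin{cases}1,&Z_{ij}=0,\\ (1-\xi_{ij})/(1-\theta),&Z_{ij}\ne0.\end{cases}$$
Lemma 4 applies with $d=2$, $\Lambda=1/\eta$ and $T=ln$. If $Z$ vanishes on $\Omega$, the product of these factors is $(1-\theta)^{-\|Z\|_0}\ge e^{\eta\|Z\|_0}$. Markov's inequality gives (P3).

#### 3) Property (P4)

The cases $\rho=0$ and $\rho=\mu$ are trivial. Let $1\le\rho<\mu$, and put $\delta=\mu-\rho$ and $k_j=|S_j\cap R|$. For a $\rho$-dimensional space $Q\subseteq\mathbb C^\mu$, let $Q(S)$ be the subspace of its polynomials that vanish on $S$. Define
$$\Gamma_j(Q)=\frac\rho\mu(\mu-k_j)-\dim Q(S_j\cap R).$$
A matrix of rank at most $\rho$ has all its columns in some such $Q$, and these spaces form a Grassmannian of dimension $\rho\delta$. By (F2), it suffices to prove that
$$\sum_{j\in J}\Gamma_j(Q)\ge\rho\delta\quad\text{for every }Q. \tag{10}$$

*Idle points.* For $t\in R$, let
$$Q_{j,t}=Q(\{t'\in S_j\cap R:t'<t\}).$$
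Call $t$ *idle for $j$* if $Q_{j,t}\ne0$ and every member of $Q_{j,t}$ vanishes at $t$. For fixed $Q$, this depends only on the $\xi_{t'j}$ with $t'\in R$ and $t'<t$.

There are at most $\delta$ idle points for each $j$. To see this, suppose there are $p\ge1$ of them, let $t$ be the last, and put $g=\dim Q_{j,t}\ge1$. The members of $Q_{j,t}$ vanish at all $p$ idle points. They also vanish at the $\rho-g$ earlier points where the dimension dropped, none of which is idle. Hence $g\le\mu-p-(\rho-g)$, that is, $p\le\delta$.

Let $z_j$ be the number of points of $S_j\cap R$ that are idle for $j$. Every other point of $S_j\cap R$ lowers the dimension by one until it reaches zero. Thus
$$\dim Q(S_j\cap R)\le\max\{0,\ \rho-k_j+z_j\}.$$
For an admissible pair, (2) now gives
$$\Gamma_j\ge\min\{\eta\rho/2,\ \theta(1+\eta/2)\delta-z_j\}. \tag{11}$$
We also have $\Gamma_j\ge-\rho$.

*A bound uniform in $Q$.* Fix $(R,\mu)$ satisfying (1), a value of $\rho$, and a set $J'\subseteq[n]$. Cover the Grassmannian by its at most $2^\mu$ standard charts $\mathbb C^{\rho\delta}$. In each chart, $Q$ has a basis whose coefficients are affine in the coordinates $u$. Idleness is determined by the ranks of two evaluation matrices of this basis, one with the point $t$ and one without it. Their minors have degree at most $\rho$.

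Reveal the variables $\xi_{tj}$, for $t\in R$ and $j\in J'$, column by column and in increasing order of $t$. With $\lambda=\eta/4$, put
$$\phi_{tj}=\exp\big(\lambda\xi_{tj}-\theta(e^\lambda-1)\big)$$
if $t$ is idle for $j$, and $\phi_{tj}=1$ otherwise. These factors satisfy Lemma 4 with $\Lambda=2$. Since $e^\lambda-1\le\lambda(1+\lambda)$, their product is at least $e^{\lambda H(J',Q)}$, where
$$H(J',Q)=\sum_{j\in J'}\big(z_j-\theta(1+\eta/4)\delta\big).$$
Sum over the charts, use $\rho\delta\ge\mu-1$, and apply Markov's inequality. For $x>0$ we obtain
$$\Pr\Big(\max_QH(J',Q)>C(\rho\delta\ln m+x)\Big)\le e^{-x}.$$

The same bound holds for $J'=\Omega_i$ or $\Omega_i^c$ with $i\notin R$, because these sets are independent of the rows in $R$. We now take union bounds, using $\rho\delta\ge m^{0.9}/4$. Simultaneously for all $(R,\mu)$ satisfying (1), all $\rho$ and all $Q$,
$$H(J,Q)\le C\rho\delta\ln m\quad\text{for }J\in\{\Omega_i,\Omega_i^c\},\ i\notin R, \tag{12}$$
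$$H(J',Q)\le C(\rho\delta\ln m+n)\quad\text{for all }J'\subseteq[n]. \tag{13}$$

*Proof of (10).* Let $(R,\mu)$ be admissible. By (P1), $|J|\ge\eta n/2$.

If $\delta\le\eta\rho/2$, the minimum in (11) is its second term, since $\theta(1+\eta/2)\le1$. Then (12) gives
$$\sum_{j\in J}\Gamma_j\ge\delta\big(\theta\eta|J|/4-C\rho\ln m\big)\ge\rho\delta .$$

If $\delta>\eta\rho/2$, then $\delta\ge\eta\mu/3$. Let
$$J'=\{j\in J:z_j>\theta(1+3\eta/8)\delta\}.$$
Since $H(J',Q)\ge|J'|\theta\eta\delta/8$, inequality (13) gives
$$|J'|\le C(\rho\ln m+n/\delta)\le Cm^{0.9}\ln m .$$
For $j\in J\setminus J'$, (11) gives $\Gamma_j\ge\eta^3\rho/16$. Therefore
$$\sum_{j\in J}\Gamma_j\ge\rho\,(cm-Cm^{0.9}\ln m)\ge\rho\delta .$$

#### 4) Property (P5)

Fix $(R,\mu)$ satisfying (1). Let $v_i=(1,i,\dots,i^{\mu-1})^T$ and
$$L_j=\operatorname{span}\{v_i:i\in S_j\cap R\}.$$
Any $\mu$ of the $v_i$ are independent. Call $a\in\mathbb C^\mu$ *spurious* if it is not a multiple of any $v_i$ with $i\in R$.

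Fix a spurious $a$. Let $\mathcal F$ be the family of sets $S\subseteq R$ with $|S|<\mu$ and $a\in\operatorname{span}\{v_i:i\in S\}$. For $S\in\mathcal F$, the representation of $a$ is unique, and its support $T(S)$ has at least two elements.

The sets $S\setminus\{t\}$, for $S\in\mathcal F$ and $t\in T(S)$, lie outside $\mathcal F$. They are also distinct for distinct pairs $(S,t)$. Indeed, if $S\setminus\{t\}=S'\setminus\{t'\}$, then $|S\cup S'|\le\mu$. This forces $T(S)=T(S')$, hence $t\in S'$, and so $t=t'$ and $S=S'$. Deleting an element multiplies the probability of a set by $(1-\theta)/\theta$. It follows that
$$\Pr(S_j\cap R\in\mathcal F)\le\Big(1+\frac{2(1-\theta)}{\theta}\Big)^{-1}=\frac{\theta}{2-\theta}\le\theta(1-2\eta/3).$$

For each $J_0\subseteq[n]$ with $|J_0|\le\mu$, choose a spurious vector in $\bigcap_{j\in J_0}L_j$ if there is one, using only the columns in $J_0$. By Hoeffding's inequality, except with probability $e^{-cm}$, at most $\theta(1-\eta/2)n$ of the other columns have $S_j\cap R$ in the corresponding family $\mathcal F$. Take a union bound over the at most $\exp(Cm^{0.9}\ln m)$ choices of $(R,\mu,J_0)$.

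Every intersection of the $L_j$ is an intersection of at most $\mu$ of them. Thus, for every admissible pair,
$$\#\{j:a\in L_j\}\le\theta(1-\eta/2)n+\mu<h-\mu\quad\text{for all spurious }a. \tag{14}$$

Now let $J$ be large. Choose a maximal independent family of polynomials $w_j$, indexed by a subset $J_1\subseteq J$, such that the zeros of $w_j$ in $R$ are exactly $S_j\cap R$. Polynomials with this property are dense in the annihilator of $L_j$, because $|S_j\cap R|<\mu$.

Let $U$ be the annihilator of the chosen family. By maximality, $U\subseteq L_j$ for all $j\in J\setminus J_1$. There are at least $h-\mu$ such $j$, so by (14) the space $U$ contains no spurious vector. Hence $U=0$, or $U=\mathbb Cv_i$ for some $i\in R$.

In the latter case, $i\in S_j$ for $j\in J_1$ because $w_j(i)=0$. Also $i\in S_j$ for $j\in J\setminus J_1$ because $v_i\in L_j$. So $i\in A(J)$. In both cases $|J_1|\ge\mu-|A(J)\cap R|$. Setting the remaining columns to zero gives a member of $\mathcal E_J(R,\mu)$ of rank $|J_1|$, and a generic member has at least this rank.

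This proves (P5) and completes the proof of Lemma 1. ∎

### B. Proof of Proposition 2(b)

Let $q=1-\theta$ and $n_+=\lceil(1+\eta/2)m/q\rceil$. We claim that, with probability at least $1-e^{-cm}$, the first $n_+$ columns of $X_0$ have the following properties.

- **(Q1)** For $2\le s\le m$, any $s$ rows have at most $m-s$ common zeros.
- **(Q2)** Every row has at least $m$ zeros, so $\tau_2^+\le n_+$.
- **(Q3)** Every column has at least two nonzero entries, and every row has a nonzero entry among the first $m-1$ columns.

Properties (Q2) and (Q3) follow from Hoeffding's inequality.

For (Q1) with $2\le s\le\sqrt m$, the number of common zeros of $s$ given rows is binomial with mean at most $n_+q^2\le(1-\eta/2)m+1$. Hoeffding's inequality and a union bound give a total failure probability of at most $m^{\sqrt m+1}e^{-cm}$. For $s>\sqrt m$, put $t=m+1-s$. The failure probability for this $s$ is at most
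$$\binom ms\binom{n_+}tq^{st}\le(mn_+q^s)^t\le q^{st/2}\le e^{-\eta m/2},$$
because $st\ge m$. Summing over $s$ proves the claim.

Assume (Q1)–(Q3). Almost surely, the following hold for sets $Z\subseteq[n_+]$.

1. If $|Z|=m-1$ and row $i$ vanishes on $Z$, then the other rows of $(X_0)_Z$ are independent. Indeed, apply (Q1) to row $i$ together with any $t$ other rows. Those $t$ rows have nonzero entries in at least $t$ columns of $Z$, and (F1) applies.
2. If $|Z|=m$, then $(X_0)_Z$ has at most one zero row, and its nonzero rows are independent. This also follows from (Q1) and (F1).

Let $\tau_2\le n\le n_+$. By statement 1 and (Q3), $X_0$ has rank $m$. Every factorisation of $Y$ is therefore $(D_0G^{-1},GX_0)$ for an invertible $G$.

*Unique recovery.* If $GX_0$ is supported within $\Omega$, row $i$ of $G$ annihilates $(X_0)_{\Omega_i^c}$. By statement 1, this row is a multiple of $e_i^T$, so $G$ is diagonal. Together with Proposition 1, this gives $\tau_{\rm u}=\tau_2$.

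*Blind recovery at $n=\tau_2^+$.* By statement 2, $a^TX_0$ can have $m$ or more zeros only if $a$ is a multiple of a coordinate vector. Every row of $X_0$ has at least $m$ zeros. Each row of $GX_0$ is thus either a multiple of a row of $X_0$ or has fewer zeros than every row of $X_0$. Since $G$ is invertible, no row of $X_0$ is used twice. Hence $\|GX_0\|_0\le\|X_0\|_0$ forces $G$ to be monomial.

*No blind recovery earlier.* Proposition 1 covers $n<\tau_2$. If $\tau_2\le n<\tau_2^+$, some row $i$ has exactly $m-1$ zeros. Delete this row from $X_0$. The remaining matrix has rank $m-1$, and by (Q3) it has a nonzero column with index $j\in\Omega_i$. Extend that column to a column basis, indexed by a set $Z$ of size $m-1$.

There is then a vector $a$ with $a_i=1$ and $a^T(X_0)_Z=0$. It differs from $e_i$ because $j\in Z\cap\Omega_i$. Let $G$ be the identity matrix with row $i$ replaced by $a^T$. Then $G$ is invertible and not monomial, while $\|GX_0\|_0\le\|X_0\|_0$. Blind recovery fails, so $\tau_{\rm b}=\tau_2^+$. ∎
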